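\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf The Distortion of Distributed Voting Beyond Unanimity,\\ Fixed Tie-Breaking, and Independent Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study elections in which agents with unit-sum valuations over $m$ alternatives are split into $k\ge2$ districts, each district names a representative alternative, and one of the representatives wins. Filos-Ratsikas and Voudouris proved a distortion lower bound of $\Omega(km)$ for deterministic cardinal mechanisms assuming unanimity, and one of $\Omega(km^2)$ for ordinal mechanisms with deterministic local elections assuming a fixed tie-breaking order. They asked whether these assumptions can be dropped. We drop both, and obtain tight bounds for all $k$ and $m$ when the districts have equal size at least two. We then consider fully randomized mechanisms in which the districts may share randomness. With cardinal information, the best distortion for equal-sized districts is $\Theta(\min\{k,\sqrt{m/k}\})$ when $k\le m^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and distortion $O(m^{1/3})$ is achievable for any number of districts of any sizes. With ordinal information, we prove a lower bound of $\Omega(\sqrt{m\log k})$ for $k\le m^{1/20}$ equal-sized districts of at least $\sqrt m$ agents, however the local lotteries are correlated. Hence, the known upper bound of $O(\sqrt{m\log m})$ cannot be improved as a function of $m$.
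\end{abstract}

\section{Introduction}
Collective decisions are usually made by \emph{voting}, and a ballot rarely tells the whole story of a voter's preferences. The \emph{distortion} of a voting rule \citep{PR06,survey} measures the cost of the missing information: it is the worst-case ratio between the optimal social welfare and the welfare that the rule obtains. For a single pool of agents who have unit-sum valuations over $m$ alternatives and report rankings, the best distortion of a randomized rule is $\Theta(\sqrt m)$ \citep{BCHLPS15,EKPS22}.

Many elections lose information a second time. The agents vote within $k$ districts, and only the local winners are passed on to the final decision. Filos-Ratsikas, Micha and Voudouris \citep{FMV20} introduced distortion to this \emph{distributed} setting and analyzed deterministic mechanisms whose second stage is {\sc Plurality}. Filos-Ratsikas and Voudouris \citep{FV24} allowed arbitrary rules in both stages, as well as randomization. Their work is our starting point, and we refer to its theorems by their numbers in the arXiv version.

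\subsection{What was left open}
Several lower bounds in \citep{FV24} are conditional. The $\Omega(km)$ bound for deterministic cardinal mechanisms (Theorem 3.1) and the $\Omega(k)$ bound for randomized ones (Theorem 4.5) require a unanimous in-district rule. Without unanimity, the bound shown there is $\Omega(\sqrt k)$, for deterministic in-district rules. The $\Omega(km^2)$ bound for ordinal mechanisms that randomize only over the districts (Theorem 4.7) requires a fixed tie-breaking order. Removing the assumptions of Theorems 3.1 and 4.7 is posed as an open problem. For fully randomized ordinal mechanisms, a gap remains between $\Omega(\sqrt m)$ and $O(\sqrt{m\log m})$.

Moreover, the mechanisms of \citep{FV24} make no use of correlation between the local lotteries. A public random draw before the election creates such correlation without any exchange of information about preferences, so it is natural to ask how much it can help.

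\subsection{Our Contributions}
Table~\ref{tab:results} summarizes the results. Unless we say otherwise, all districts have the same size $\lambda$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
 & Deterministic & Randomized-of-Deterministic & Correlated\\ \hline
Cardinal & $\Theta(m\bar k)$ & $\Theta(\bar k)$ & $\Theta(\min\{k,\sqrt{m/k}\})^{\dagger}$\\
Ordinal & $\Theta(m\bar k\bar\lambda)$ & $\Theta(m\bar k\bar\lambda)$ & $\Omega(\sqrt{m\log k})^{\ddagger}$, \ $O(\sqrt{m\log m})$ \citep{FV24}\\ \hline
\end{tabular}
\caption{Bounds for $k\ge2$ districts of size $\lambda\ge2$, where $\bar k=\min\{k,m\}$ and $\bar\lambda=\min\{\lambda,m\}$. No entry assumes unanimity or a tie-breaking order. $^\dagger$For $k\le m^{1-\varepsilon}$ with $\varepsilon>0$ fixed. $^\ddagger$For $k\le m^{1/20}$ and $\lambda\ge\sqrt m$.}
\label{tab:results}
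\end{table}

\smallskip\noindent
{\bf Deterministic in-district rules.} We answer both questions of \citep{FV24} in the affirmative. The new lower bounds match simple mechanisms for all $k$ and $m$. When $k=o(m)$, we also find leading constants. The optimal cardinal distortion is $(\frac12+o(1))km$ with a deterministic second stage, and exactly $k$ with a randomized one. If also $m=o(\lambda)$, the optimal ordinal distortion with a randomized second stage is $(\frac12+o(1))km^2$. See Theorems~\ref{thm:det-card}, \ref{thm:det-ord} and~\ref{thm:rand-det}.

\smallskip\noindent
{\bf Correlated cardinal mechanisms.} For fully randomized mechanisms, the $\Theta(k)$ bound does not survive the removal of unanimity. Using a public random shortlist, we obtain distortion $O(\min\{k,\sqrt{m/k}\})$ for $k\le m^{1-\varepsilon}$, and we prove a matching lower bound. The optimal distortion thus grows until $k$ is of order $m^{1/3}$ and then \emph{falls}; for $k\ge m$ it is $O(\log m)$. For districts of arbitrary sizes we obtain $O(\min\{k,m^{1/3}\})$. Our mechanism relies on shared randomness, while the lower bound holds with or without it. See Theorems~\ref{thm:card-upper} and~\ref{thm:card-lower}.

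\smallskip\noindent
{\bf Correlated ordinal mechanisms.} Our most technical result is a lower bound of $\Omega(\sqrt{m\log k})$ for $k\le m^{1/20}$ and $\lambda\ge\sqrt m$ (Theorem~\ref{thm:ord-lower}). It allows a different rule in each district and arbitrary shared randomness, so the districts may even use their representatives as coded messages. At $k=\lfloor m^{1/20}\rfloor$ it matches the upper bound of \citep{FV24}, and separates distributed from centralized ordinal voting.

\subsection{Further Related Work}
Bhaskar, Dani and Ghosh \citep{BDG18} proved an $\Omega(\sqrt{m\log m})$ bound for centralized \emph{strategyproof} ordinal rules, and Ebadian et al.\ \citep{EKPS22} showed that the harmonic rule of \citep{BCHLPS15} has distortion of this order. Our use of logarithmically many scales of ranks is in the same spirit, but we impose no incentive constraints.

Mandal et al.\ \citep{MPSW19,MSW20} studied voting with limited communication and showed that, with randomized elicitation, distortion $D$ takes $\widetilde\Theta(m/D^3)$ bits per agent. The exponent $1/3$, sampling-based elicitation, and the connection to set disjointness appear in their work. There, messages are arbitrary and any alternative may win; here, a district sends one alternative and the winner must be among those sent. Distributed voting with metric preferences is studied in \citep{AFV22,Abam25}. In particular, Abam et al.\ \citep{Abam25} derive lower bounds from the tournament formed by a rule's choices between pairs of alternatives, an idea that we use in Theorems~\ref{thm:det-card} and~\ref{thm:rand-det}.

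The proof of Theorem~\ref{thm:ord-lower} borrows from communication complexity. Lemma~\ref{lem:decomp} is a one-sided form of the decomposition into dense sources of \citep{GLMWZ16,CDGS18}. Hiding information behind random partitions and changing one player at a time follows hidden-matching arguments such as that of \citep{KKS15}.

\section{Preliminaries}
There are $n$ agents and a set $A$ of $m\ge2$ alternatives. Agent $i$ has a valuation $v_i:A\to\mathbb R_{\ge0}$ whose values sum to $1$. The agents are partitioned into districts $d\in[k]$ of sizes $n_d$, where $k\ge2$. The districts are \emph{symmetric} if $n_d=\lambda=n/k$ for all $d$, which we assume unless stated otherwise. We write $\bar k=\min\{k,m\}$ and $\bar\lambda=\min\{\lambda,m\}$.

\subsection{Mechanisms}
An \emph{in-district rule} maps the reports in district $d$ to a \emph{representative} $a_d\in A$; we also say that $d$ \emph{nominates} $a_d$. An \emph{over-districts rule} maps $(a_1,\dots,a_k)$ to a winner $w\in\{a_1,\dots,a_k\}$. The reports are valuations in a \emph{cardinal} mechanism. In an \emph{ordinal} mechanism they are rankings consistent with the valuations, where equal values may be ranked in any order. The rules may depend on $m$, $k$ and the district sizes.

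As in \citep{FV24}, a mechanism with a \emph{deterministic in-district rule} applies the same function in every district. It is \emph{deterministic} or \emph{randomized-of-deterministic} according to its over-districts rule. A \emph{correlated} mechanism is any lottery, drawn independently of the preferences, over tuples $(f_1,\dots,f_k,g)$ of deterministic rules, where $f_d$ is used in district $d$ and $g$ over the districts. This class contains all mechanisms with independent local lotteries.

\subsection{Social Welfare and Distortion}
Let $\SW_d(a)$ be the total value of the agents of district $d$ for $a$, and let $\SW(a)=\sum_d\SW_d(a)$. The \emph{distortion} of a mechanism is the supremum of $\max_a\SW(a)/\E[\SW(w)]$ over all valuations and consistent reports. The rule {\sc Range-Voting} nominates a maximizer of $\SW_d$. {\sc Plurality} picks an alternative with the most first places or nominations, and {\sc Uniform} picks the representative of a uniformly random district.

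\subsection{A useful observation}
The ordinal part of the next lemma is Lemma 3.2 of \citep{FV24}.

\begin{lemma}\label{lem:support}
If a mechanism with a deterministic in-district rule has finite distortion, then $\SW_d(a_d)>0$ in every district. If it is also ordinal, some agent of $d$ ranks $a_d$ first.
\end{lemma}
\begin{proof}
On $k$ copies of $d$ the winner is $a_d$, which gives the first claim. For the second, apply the first to the valuations in which every agent values only her first choice.
\end{proof}

\section{Deterministic mechanisms}
We begin by removing unanimity. We can no longer prescribe the representative of a given district, so we use counting to find districts with the representatives we need.

\begin{theorem}\label{thm:det-card}
The optimal distortion of deterministic cardinal mechanisms is $\Theta(m\bar k)$. For $k\le m$ it is at least $k(m-k+1)/2$, and for $k=o(m)$ it is $(\frac12+o(1))km$.
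\end{theorem}
\begin{proof}
Consider a mechanism with finite distortion, and let $f(u)$ be the representative of a district in which all agents have valuation $u$. By Lemma~\ref{lem:support}, $f(u)$ is in the support of $u$. Fix an integer $2\le q\le\bar k$. Call $a$ \emph{weak} if $f(u)=a$ for some $u$ with $u(a)\le1/(m-q+1)$. Every set of $m-q+1$ alternatives contains a weak one, as the uniform valuation on that set shows. So there is a set $R$ of $q$ weak alternatives. Fix a tuple of $k$ representatives in which each $a\in R$ occurs $k_a\in\{\lfloor k/q\rfloor,\lceil k/q\rceil\}$ times, and let $w$ be the winner for this tuple.

Let $h(a,x)$ be the supremum of $u(x)$ over valuations $u$ with support in $\{a,x\}$ and $f(u)=a$. Then $h(a,a)=1$. For $a\ne x$ and any $t\in(h(a,x),1]$, the valuation with $t$ on $x$ and $1-t$ on $a$ is represented by $x$. Hence $h(a,x)+h(x,a)\ge1$. With $R'=R\setminus\{w\}$ and $k'=k-k_w$, we get
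\[
\sum_{x\in R'}k_x\sum_{a\in R'}k_a\,h(a,x)\ \ge\ \frac12\Big(k'^2+\sum_{a\in R'}k_a^2\Big)\ \ge\ \frac{k'(k'+1)}2 .
\]
So some $x\in R'$ satisfies $\sum_{a\in R'}k_ah(a,x)\ge(k'+1)/2$.

We now realize the tuple. The districts represented by $w$ get a valuation witnessing that $w$ is weak. Those represented by $a\in R'$ get a valuation with support in $\{a,x\}$ whose value for $x$ is arbitrarily close to $h(a,x)$. The latter districts have value $0$ for $w$, so the distortion is at least
\[
\frac{(k-k_w+1)(m-q+1)}{2k_w}.
\]
For $q=k$ this is $k(m-k+1)/2$. In general $k_w\le2k/q$ and $k-k_w+1\ge k/2$, so it is at least $q(m-q+1)/8$. This is $\Omega(m\bar k)$ for $q=\min\{k,\lfloor m/2\rfloor+1\}$.

The winner of {\sc Plurality-of-Range-Voting} represents at least $k/\bar k$ districts and has welfare at least $\lambda/m$ in each, so this mechanism has distortion at most $m\bar k$. Its distortion for symmetric districts is also at most $1+km/2$ \citep[Corollary 3.2]{FMV20}, which gives the last claim.
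\end{proof}

For deterministic ordinal mechanisms, an $\Omega(km^2)$ bound with sufficiently many alternatives and agents is Theorem 3.4 of \citep{FV24}. We build an instance in which \emph{all} representatives are bad at once. The bound therefore also holds for randomized over-districts rules, with no assumption on tie-breaking.

\begin{theorem}\label{thm:det-ord}
Let $\lambda\ge2$. The optimal distortion of ordinal mechanisms with a deterministic in-district rule is $\Theta(m\bar k\bar\lambda)$, whether the over-districts rule is deterministic or randomized. In the randomized case it is $(\frac12+o(1))km^2$ when $k=o(m)$ and $m=o(\lambda)$.
\end{theorem}
\begin{proof}
For the lower bound we may assume finite distortion and $m\ge16$. Let
\[
q=\min\{k,\lfloor m/16\rfloor\},\qquad t=\lceil\sqrt{qm}\,\rceil\le m/4+1,\qquad s=m-2t+1\ge m/2-1 .
\]
Fix an alternative $x$. For disjoint $T,S\subseteq A\setminus\{x\}$ with $|T|=t-1$ and $|S|=s$, fix a district $d(T,S)$ as follows. Every agent ranks a member of $S$ first, $x$ second, and the members of $T$ last. Each member of $S$ is ranked first at most $\lceil\lambda/s\rceil$ times. By Lemma~\ref{lem:support}, the representative of $d(T,S)$ lies in $S$.

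Say that $a$ is \emph{available for} $T$ if it represents $d(T,S)$ for some $S$. Of the $m-t$ alternatives outside $T\cup\{x\}$, at most $s-1$ are unavailable, so at least $t$ are available. Draw a uniform $t$-subset $R$ of $A\setminus\{x\}$ and a uniform $a\in R$. Given $T=R\setminus\{a\}$, the alternative $a$ is uniform outside $T\cup\{x\}$. Hence the expected number of $a\in R$ that are available for $R\setminus\{a\}$ is at least $t^2/(m-t)\ge q$.

Fix a set $R$ with $q$ such members, and for each of them, $a$, a district $d(R\setminus\{a\},S_a)$ that it represents. Form an instance from $k$ copies of these districts in total, using each at most $\lceil k/q\rceil$ times. In a district represented by $a$, the agents who rank $a$ first have value $1/(m-t+1)$ for every alternative outside $R\setminus\{a\}$. All other agents have value $1/2$ for each of their top two alternatives. Such a district gives no value to any other representative. So every representative has welfare at most $\lceil k/q\rceil\lceil\lambda/s\rceil/(m-t+1)$, while $\SW(x)\ge k(\lambda-\lceil\lambda/s\rceil)/2$. The distortion is at least
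\[
\frac{m-t+1}{2}\cdot\frac{k}{\lceil k/q\rceil}\cdot\Big(\frac{\lambda}{\lceil\lambda/s\rceil}-1\Big).
\]
The middle factor is at least $q/2$. The last is $\lambda-1$ if $\lambda\le s$, and at least $s/2-1$ otherwise. So the product is $\Omega(m\bar k\bar\lambda)$. If $k=o(m)$ and $m=o(\lambda)$, then eventually $q=k$ and $t=o(m)$, and the product is $(\frac12-o(1))km^2$.

The winner of {\sc Plurality-of-Plurality} is ranked first by at least $n/(\bar k\bar\lambda)$ agents, each with value at least $1/m$ for it. This gives the upper bound $m\bar k\bar\lambda$. For the leading constant, let $p_d\ge1/m$ be the fraction of first places of the {\sc Plurality} winner $a_d$ in district $d$. Then $\SW_d(a_d)\ge\lambda p_d/m$, and every $o$ has $\SW_d(o)\le\lambda(1+p_d)/2\le\lambda p_d(m+1)/2$. Summing over the districts shows that {\sc Uniform-of-Plurality} has distortion at most $km(m+1)/2$.
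\end{proof}

\section{Randomized mechanisms}
We first complete the picture for deterministic in-district rules, by raising the $\Omega(\sqrt k)$ bound of \citep[Theorem 4.6]{FV24} to a tight one.

\begin{theorem}\label{thm:rand-det}
The optimal distortion of randomized-of-deterministic cardinal mechanisms is $\Theta(\bar k)$. It is exactly $k$ when $m\ge2k$.
\end{theorem}
\begin{proof}
For each pair of alternatives, consider the district in which all agents have value $1/2$ for both. By Lemma~\ref{lem:support} we may assume that one of the two is nominated. By averaging, some $x$ is rejected in at least $q=\lceil(m-1)/2\rceil=\lfloor m/2\rfloor$ of its pairs. Form an instance from these districts, using each at most $\lceil k/q\rceil$ times. Then $\SW(x)=k\lambda/2$, and every representative has welfare at most $\lceil k/q\rceil\lambda/2$. The ratio is $k$ if $k\le q$, and at least $q/2$ otherwise.

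For the upper bound, use {\sc Range-Voting} and choose uniformly among the \emph{distinct} representatives. There are at most $\bar k$ of them, and their total welfare is at least $\sum_d\SW_d(a_d)\ge\max_a\SW(a)$.
\end{proof}

\subsection{Correlated cardinal mechanisms}
If each district samples an alternative in proportion to its welfare, a good alternative may receive too few nominations to stand out. We therefore restrict all districts to a common random shortlist, which concentrates the nominations.

The construction allows arbitrary district sizes. Fix $\kappa\ge1$ and call district $d$ \emph{small} if $n_d\le n/\kappa$. Let $u_d(a)=\frac\kappa n\SW_d(a)$ for small districts and $u_d(a)=0$ for the others. Write $u_d(X)=\sum_{a\in X}u_d(a)$ and $U(a)=\sum_du_d(a)$. Then $u_d(A)\le1$ and $\SW(a)\ge\frac n\kappa U(a)$. For $\rho\in(0,1]$, the mechanism {\sc Shortlist}$(\rho)$ has three steps.
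\begin{itemize}
\item Publicly draw a uniform \emph{dummy} $z\in A$, and a set $X$ that contains each alternative other than $z$ independently with probability $\rho$.
\item Each district $d$ independently nominates $a\in X$ with probability $u_d(a)/\max\{\rho,u_d(X)\}$, and nominates $z$ with the remaining probability.
\item If all districts nominate $z$, it wins. Otherwise, a member of $X$ with the most nominations wins.
\end{itemize}

\begin{lemma}\label{lem:shortlist}
Let $t\ge1$, and let $o$ be an alternative with $U(o)\ge80t\rho$ and $u_d(o)\le\rho$ for all $d$. The winner of {\sc Shortlist}$(\rho)$ satisfies
\[
\E[U(w)]\ge U(o)\cdot\min\Big\{\frac\rho8,\ \frac1{960\,m^{1/t}}\Big\}.
\]
\end{lemma}
\begin{proof}
Since $\Pr[z\ne o]\ge1/2$, it suffices to fix $z\ne o$ and prove twice the bound. Let $\mu=U(o)/\rho$ and $\theta=\lceil\mu/10\rceil\ge8t$. Call a member of $X$ \emph{popular} if it has at least $\theta$ nominations.

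First, condition on $o\in X$. The variable $Z=\sum_d\frac{u_d(o)}{U(o)}u_d(X\setminus\{o\})$ has mean at most $\rho$, so $Z\le4\rho$ with probability at least $3/4$. Fix such an $X$. Since $u_d(o)\le\rho$, Jensen's inequality shows that the expected number of nominations of $o$ is at least
\[
\sum_d\frac{u_d(o)}{\rho+u_d(X\setminus\{o\})}\ge\frac{U(o)}{\rho+Z}\ge\frac\mu5\ge16 .
\]
This number is a sum of independent indicators. By Chebyshev's inequality, it is at least half its mean with probability at least $3/4$. Hence
\begin{equation}\label{eq:popular}
\Pr[o\text{ is popular}\mid o\in X]\ge9/16 .
\end{equation}

Next, call $a$ \emph{poor} if $U(a)<U(o)/(60m^{1/t})$. Given any $X$, a union bound over sets of $\theta$ districts shows that a poor $a\in X$ is popular with probability at most
\[
\frac{(U(a)/\rho)^\theta}{\theta!}\le\Big(\frac{e\mu}{60m^{1/t}\theta}\Big)^\theta\le(2m^{1/t})^{-8t}\le\frac1{8m}.
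\]
So the probability that some poor alternative is popular is at most $1/8$.

Let $\mathcal B$ be the event that some alternative other than $o$ is popular. If $\Pr[\mathcal B]\ge1/4$, then with probability at least $1/8$ the winner is popular and not poor. This gives $\E[U(w)]\ge U(o)/(480m^{1/t})$.

Suppose instead that $\Pr[\mathcal B]<1/4$. Removing $o$ from $X$ does not decrease the probability that a given district nominates a given member of $X\setminus\{o\}$. The two experiments can thus be coupled so that all these nominations are retained. It follows that $\Pr[\mathcal B\mid o\in X]\le\Pr[\mathcal B]$. By \eqref{eq:popular}, $o$ wins with probability at least $\rho(9/16-1/4)\ge\rho/4$.
\end{proof}

Now set $\rho=\min\{1,\sqrt{\kappa/m}\}$. The mechanism $M_\kappa$ publicly chooses one of the following with probability $1/4$ each.
\begin{enumerate}
\item All districts nominate the same uniformly random alternative.
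\item Fix a dummy $z$. District $d$ nominates a maximizer of $u_d$ if the maximum is at least $\rho$, and $z$ otherwise. A representative other than $z$ wins if there is one, and otherwise $z$ wins.
\item {\sc Shortlist}$(\rho)$.
\item {\sc Shortlist}$(1)$.
\end{enumerate}

\begin{theorem}\label{thm:card-upper}
There are correlated cardinal mechanisms with distortion
\begin{itemize}
\item[(a)] $O(\min\{k,\varepsilon^{-1}\sqrt{m/k}\})$ for $k\le m^{1-\varepsilon}$ symmetric districts, where $\varepsilon\in(0,1)$;
\item[(b)] $O((1+\sqrt{m/k})\log m)$ for any number of symmetric districts;
\item[(c)] $O(\min\{k,m^{1/3}\})$ for districts of arbitrary sizes.
\end{itemize}
\end{theorem}
\begin{proof}
We claim that, for every alternative $o$ and every $t\ge1$, the winner of $M_\kappa$ satisfies
\begin{equation}\label{eq:mix}
\frac n\kappa\,U(o)\le O\big(t/\rho+m^{1/t}\big)\cdot\E[\SW(w)] .
\end{equation}
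It suffices to show this for one of the four options.
\begin{itemize}
\item If $U(o)<80t\rho$, option 1 has expected welfare $\frac nm\ge\frac n\kappa\rho^2\ge\frac n\kappa\cdot\frac{\rho U(o)}{80t}$.
\item If $U(o)\ge80t$, Lemma~\ref{lem:shortlist} applies to option 4.
\item If $U(o)<80t$ and $u_d(o)>\rho$ for some $d$, consider option 2. A winner other than $z$ has $U(w)\ge\rho$. If $z$ wins, then $d$ nominated $z$ as a maximizer of $u_d$. In both cases $U(w)\ge\rho\ge\frac{\rho U(o)}{80t}$.
\item In the remaining case, Lemma~\ref{lem:shortlist} applies to option 3.
\end{itemize}

The mechanism from Theorem~\ref{thm:rand-det} has distortion at most $k$ for any district sizes, so it remains to prove the other bounds. For symmetric districts take $\kappa=k$. All districts are small, and the left side of \eqref{eq:mix} is $\SW(o)$. For (a), take $t=2/\varepsilon$, so that $m^{1/t}\le\sqrt{m/k}$. For (b), take $t=\log_2m$.

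For (c), take $\kappa=m^{1/3}$ and $t=3$, and let $o$ be optimal. By \eqref{eq:mix}, $M_\kappa$ obtains an $\Omega(m^{-1/3})$ fraction of the welfare of $o$ in the small districts. Fewer than $\kappa$ districts are not small. If there are any, the {\sc Range-Voting} winner of a uniformly random one obtains at least a $1/\kappa$ fraction of the welfare of $o$ in those districts. Run each of the two mechanisms with probability $1/2$.
\end{proof}

The matching lower bound uses sets with one common element, as in multiparty set disjointness.

\begin{theorem}\label{thm:card-lower}
Every correlated cardinal mechanism has distortion $\Omega(\min\{k,\sqrt{m/k}\})$ for symmetric districts. For $k=\lceil m^{1/3}\rceil$ this is $\Omega(m^{1/3})$.
\end{theorem}
\begin{proof}
We may assume $k\le m$. Let $q=\min\{k,\lfloor\sqrt{m/k}\rfloor\}$ and $s=\lfloor m/q\rfloor$. Uniformly at random, choose $x\in A$ and disjoint sets $B_1,\dots,B_q\subseteq A\setminus\{x\}$ of size $s-1$. Assign one of these sets to each district, using each at most $\lceil k/q\rceil\le2k/q$ times. The agents of a district with set $B_j$ have the uniform valuation on $B_j\cup\{x\}$. Then $\SW(x)=n/s$, and every other alternative has at most a $2/q$ fraction of this welfare.

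Given the valuations in one district and the randomness of the mechanism, $x$ is uniform over $s$ alternatives. So the probability that some district nominates $x$ is at most $k/s\le2kq/m\le2/q$. The expected welfare is thus at most $\frac4q\cdot\frac ns$, and the distortion is at least $q/4$.
\end{proof}

\subsection{Correlated ordinal mechanisms}
There is an ordinal distributed mechanism with distortion $O(\sqrt{m\log m})$ for any number of districts \citep[Corollary 4.10]{FV24}. We show that shared randomness cannot remove the logarithm.

\begin{theorem}\label{thm:ord-lower}
Let $2\le k\le m^{1/20}$ and $\lambda\ge\sqrt m$. Every correlated ordinal mechanism for $k$ districts of size $\lambda$ has distortion $\Omega(\sqrt{m\log k})$.
\end{theorem}

The idea is that each district sees about $\sqrt{m\log k}$ plausible optima, half of which belong to a hidden common list. The planted good alternative is on the list, but the alternatives that its supporters rank above it are drawn independently of the list. We prove that the representatives carry too little information to detect this.

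We will construct a distribution over instances and bound the expected welfare of every deterministic tuple $(f_1,\dots,f_k,g)$. Averaging then gives the same bound for every correlated mechanism. Throughout, $m$ exceeds a sufficiently large absolute constant.

\smallskip\noindent
{\bf Parameters.} Let $L$ be the largest integer with $r:=L2^{L-1}\le k$. Then $k<4^L$, so $L=\Omega(\log k)$. Let $B$ be the largest multiple of $2^{L-1}$ that is at most $\sqrt{m/L}$, and let $K=LB$ and $Q=\lfloor m/K\rfloor$. We have
\[
K\ge\tfrac12\sqrt{mL},\qquad BK\le m,\qquad Q\ge k^2 .
\]
Fix disjoint sets $C_1,\dots,C_K\subseteq A$ of size $Q$. We call their indices \emph{columns}.

\smallskip\noindent
{\bf Rankings.} Take a forest of complete binary trees of height $L-1$ with $B$ leaves in total. A node of height $h$ (leaves have height $0$) holds $2^h$ ordered \emph{slots}. Each tree then has $r$ slots, and the forest has $K$.

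A district is described by its \emph{view} $V_d=(z_d,\pi_d)$. Here $z_d\in C_1\times\dots\times C_K$, and $\pi_d$ is a bijection from columns to slots. Alternative $z_d(i)$ is placed in slot $\pi_d(i)$. Each leaf has $\nu=\lfloor\lambda/B\rfloor\ge\lambda/(2B)$ agents. They rank the alternatives on the path from their leaf to the root first, in that order, followed by the other alternatives in a fixed order. Leftover agents have a fixed ranking. The reports of the district are thus a function of $V_d$.

A \emph{block} of $\pi_d$ is a set of $r$ columns that are mapped to the same tree. Let $\Gamma_d(i)$ be the block that contains $i$.

\smallskip\noindent
{\bf The distribution.} Draw a column $i^*$, a list $y\in C_1\times\dots\times C_K$, and $\pi_1,\dots,\pi_k$, all uniformly and independently. Let $G_d=\Gamma_d(i^*)\setminus\{i^*\}$. For each $d$, independently draw a uniform $b_d\in\{0,1\}^K$. If $d$ is \emph{planted}, reset $b_d(i)=0$ for all $i\in G_d$. Finally, let $z_d(i)=y(i)$ if $b_d(i)=1$, and let $z_d(i)$ be a fresh uniform member of $C_i$ otherwise.

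We write $\Pr_\Delta$ and $\E_\Delta$ when the set of planted districts is $\Delta$. Our instances have $\Delta=[k]$, and then we omit the subscript. For every $\Delta$, the vector $z_d$ is uniform and independent of $(i^*,\pi_d,b_d)$. In particular, each single view is independent of $i^*$.

\smallskip\noindent
{\bf Valuations.} Suppose that slot $\pi_d(i^*)$ belongs to a node of height $h$. The agents of $d$ at the $2^h$ leaves of the subtree rooted at this node are \emph{active}. They split their value equally among their first $2^{h+1}-1$ alternatives, which are those on their path up to and including this node. All other agents have value $1/m$ for everything.

Let $W=\SW/\nu$. The active agents of $d$ contribute $2^h/(2^{h+1}-1)\ge1/2$ to $W(z_d(i^*))$. They contribute at most $1$ to any alternative, and nothing outside $z_d(\Gamma_d(i^*))$. All inactive agents together contribute at most $2kB/m\le2k/K$ to any alternative. Since $b_d(i^*)=1$ with probability $1/2$, we obtain
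\begin{equation}\label{eq:welfare}
\E[W(y(i^*))]\ge\frac k4,\qquad\text{and}\qquad W(a)\le\frac{2k}K+\big|\{d:a\in z_d(\Gamma_d(i^*))\}\big|\quad\text{for all }a .
\end{equation}

Fix a deterministic tuple of rules, and let $J$ be the first district whose representative is the winner. One district can guess $i^*$ only with probability $1/K$. The key lemma says that selecting among $k$ such guesses gains only a constant factor.

\begin{lemma}\label{lem:key}
For any functions $\xi_1,\dots,\xi_k$ from views to columns, $\Pr[\xi_J(V_J)=i^*]\le6/K$.
\end{lemma}

To prove it, we need to control the effect of setting some bits to zero. The next lemma, a variant of the decomposition in \citep{GLMWZ16,CDGS18}, does so. We write $b_G=0$ if $b(i)=0$ for all $i\in G$.

\begin{lemma}\label{lem:decomp}
Let $b$ be uniform in $\{0,1\}^K$, let $\varphi:\{0,1\}^K\to[0,1]$, and let $\delta>0$ and $\gamma\in(0,1)$. There are finitely many sets $F_\ell\subseteq[K]$ of size at most $\ln(1/\gamma)/\delta$, and weights $\alpha_\ell>0$ with $\sum_\ell\alpha_\ell\le\E[\varphi]$, such that for all $G\subseteq[K]$,
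\[
\E[\varphi\mid b_G=0]\le e^{\delta|G|}\sum_\ell\alpha_\ell\,2^{|G\cap F_\ell|}+2^{|G|}\gamma .
\]
\end{lemma}
\begin{proof}
Start with $\psi=\varphi$. While $\E[\psi]>\gamma$, choose $F$ to maximize $e^{-\delta|F|}\E[\psi\mid b_F=0]$. Comparison with the empty set gives $e^{-\delta|F|}>\gamma$, so $F$ has the required size. Let $\psi_F=\psi\cdot\one\{b_F=0\}$ and $\alpha=\E[\psi_F]=2^{-|F|}\E[\psi\mid b_F=0]>0$. Comparison with $F\cup G$ gives
\[
\E[\psi_F\mid b_G=0]=2^{-|F\setminus G|}\,\E[\psi\mid b_{F\cup G}=0]\le e^{\delta|G|}\,2^{|G\cap F|}\,\alpha .
\]
Record $(F,\alpha)$ and replace $\psi$ by $\psi-\psi_F$. The support of $\psi$ shrinks, so the process ends. The final $\psi$ satisfies $\E[\psi\mid b_G=0]\le2^{|G|}\gamma$. Adding up the pieces proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Set $\delta=k^{-2}$, $\gamma=m^{-5k}$ and $p=\ln(1/\gamma)/\delta=5k^3\ln m$. Since $r\le k\le m^{1/20}$,
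\begin{equation}\label{eq:small}
\frac{kp^2r}{K}\le\frac{50\,m^{2/5}\ln^2m}{\sqrt m}=o(1).
\end{equation}
In particular $pr\le K$. Fix $j$, and define the events $H_j=\{\xi_j(V_j)=i^*\}$ and $E_j=H_j\cap\{J=j\}$. For every $\Delta$ we have $\Pr_\Delta[H_j]=1/K$. We plant the districts one at a time, starting with $j$, and track the probability of $E_j$.

\smallskip\noindent
\emph{The effect of planting one district.} Let $d\notin\Delta$, and let $T=(a_{d'},\xi_{d'}(V_{d'}))_{d'\ne d}$. The variable $T$ takes at most $m^{2k}$ values, and $(i^*,V_d,T)$ determines whether $E_j$ occurs.

We can sample from $\Pr_\Delta$ in a different order. First draw $i^*,z_d,\pi_d,b_d$ uniformly and independently. Then let $y(i)=z_d(i)$ if $b_d(i)=1$, and let $y(i)$ be a fresh uniform member of $C_i$ otherwise. Finally, generate the other districts from $(y,i^*)$. The same procedure samples from $\Pr_{\Delta\cup\{d\}}$ if $b_d$ is drawn conditioned on being zero on $G_d$. Therefore, with
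\[
\varphi_{i,z,\tau}(b)=\Pr\nolimits_\Delta[T=\tau\mid i^*=i,\ z_d=z,\ b_d=b],
\]
the probability of $T=\tau$ given $(i^*,z_d,\pi_d)$ is the average of $\varphi_{i^*,z_d,\tau}$ over all $b$ under $\Pr_\Delta$. Under $\Pr_{\Delta\cup\{d\}}$, it is the average over those $b$ with $b_{G_d}=0$.

Apply Lemma~\ref{lem:decomp} to each $\varphi_{i,z,\tau}$, using the same decomposition for equal functions. Extend $\Pr_\Delta$ by a random set $F$, drawn with fresh randomness as follows. Given $(i^*,z_d,T)$, take the decomposition of $\varphi=\varphi_{i^*,z_d,T}$. Let $F=F_\ell$ with probability $\alpha_\ell/\E[\varphi]$, and $F=\emptyset$ with the remaining probability. Then $|F|\le p$, and $\pi_d$ is independent of $(i^*,z_d,T,F)$. For fixed $(i^*,V_d)$, sum the inequality of Lemma~\ref{lem:decomp} over the values $\tau$ for which $E_j$ occurs. Averaging over $(i^*,V_d)$ and using $|G_d|\le k$ yields
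\begin{equation}\label{eq:hybrid}
\Pr\nolimits_{\Delta\cup\{d\}}[E_j]\le e^{1/k}\,\E_\Delta\big[2^{|G_d\cap F|}\,\one_{E_j}\big]+m^{-2k}.
\end{equation}

\smallskip\noindent
\emph{Planting district $j$.} Take $\Delta=\emptyset$ and $d=j$. Now $\varphi_{i,z,\tau}$ does not depend on $i$, so $i^*$ is independent of $(V_j,T,F)$. Let $Z$ count the subsets of $F$ that have size at least two and lie in a single block of $\pi_j$. With $t=|G_j\cap F|$ we have $Z\ge2^t-1-t$. Since $2^t\ge2t$, this gives $2^t\le2+2Z$. A fixed set of $s$ columns lies in one block with probability at most $(r/K)^{s-1}$. As $\pi_j$ is independent of $F$ and $pr\le K$,
\[
\E_\emptyset[Z]\le\sum_{s\ge2}\frac{p^s}{s!}\Big(\frac rK\Big)^{s-1}\le\frac{p^2r}K .
\]
Both $Z$ and $J$ are determined by $(V_j,T,F)$, and given this triple, $H_j$ has probability $1/K$. So \eqref{eq:hybrid} gives
\begin{equation}\label{eq:first}
\Pr\nolimits_{\{j\}}[E_j]\le\frac{e^{1/k}}K\Big(2\Pr\nolimits_\emptyset[J=j]+\frac{2p^2r}K\Big)+m^{-2k}.
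\end{equation}

\smallskip\noindent
\emph{Planting a district $d\ne j$.} Now $H_j$ is determined by $(i^*,T)$. Under $\Pr_\Delta$, given $(i^*,z_d,T,F)$, the set $G_d$ is a uniform $(r-1)$-subset of $[K]\setminus\{i^*\}$. It contains a given subset of $F$ of size $s$ with probability at most $(r/K)^s$. Since $2^{|G_d\cap F|}$ counts the subsets of $F$ contained in $G_d$, its conditional mean is at most $(1+r/K)^p\le1+2pr/K$. Moreover,
\[
2^{|G_d\cap F|}\one_{E_j}\le\one_{E_j}+\big(2^{|G_d\cap F|}-1\big)\one_{H_j}.
\]
So \eqref{eq:hybrid} gives
\begin{equation}\label{eq:next}
\Pr\nolimits_{\Delta\cup\{d\}}[E_j]\le e^{1/k}\Big(\Pr\nolimits_\Delta[E_j]+\frac{2pr}{K^2}\Big)+m^{-2k}.
\end{equation}

Apply \eqref{eq:first} once and \eqref{eq:next} $k-1$ times, and sum over $j$. Since $\sum_j\Pr_\emptyset[J=j]=1$,
\[
\Pr[\xi_J(V_J)=i^*]=\sum_j\Pr[E_j]\le\frac eK\Big(2+\frac{2kp^2r}K+\frac{2k^2pr}K+k^2Km^{-2k}\Big).
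\]
By \eqref{eq:small} and $k\le p$, the right side is $(2e+o(1))/K\le6/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ord-lower}]
Let $c_j$ be the column with $a_j\in C_{c_j}$, or $c_j=1$ if there is none. This is a function of $V_j$. If $w\notin C_{i^*}$, then district $J$ is counted in \eqref{eq:welfare} for $a=w$ only if $i^*\in\Gamma_J(c_J)$, and a district $d\ne J$ is counted only if $a_J\in z_d(G_d)$. Hence
\[
W(w)\le\frac{2k}K+k\cdot\one\{c_J=i^*\}+\one\{i^*\in\Gamma_J(c_J)\}+\sum_{j}\sum_{d\ne j}\one\{a_j\in z_d(G_d)\}.
\]
Lemma~\ref{lem:key} gives $\Pr[c_J=i^*]\le6/K$. For each $\ell\in[r]$, apply it also with $\xi_j(V_j)$ equal to the $\ell$-th smallest member of $\Gamma_j(c_j)$. This gives $\Pr[i^*\in\Gamma_J(c_J)]\le6r/K$. For $d\ne j$, given $(i^*,y,V_j)$, the column $c_j$ lies in $G_d$ with probability at most $r/K$. In that case $z_d(c_j)$ is a fresh uniform draw, so $\Pr[a_j\in z_d(G_d)]\le r/(KQ)$. Altogether,
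\[
\E[W(w)]\le\frac{2k}K+\frac{6k}K+\frac{6r}K+\frac{k^2r}{KQ}\le\frac{15k}K .
\]
This holds for every deterministic tuple of rules, and thus for every correlated mechanism. By \eqref{eq:welfare}, the expected optimum is at least $k/4$. So the distortion is at least $K/60\ge\sqrt{mL}/120=\Omega(\sqrt{m\log k})$.
\end{proof}

\section{Open Problems}
Theorem~\ref{thm:ord-lower} determines the ordinal distortion of correlated mechanisms in the worst case over $k$, but not for each $k$. We did not optimize the exponent $1/20$, and it would be interesting to know for which larger $k$ shared randomness restores distortion $O(\sqrt m)$. For correlated cardinal mechanisms, our bounds may differ by a factor of $O(\log m)$ when $k\ge m^{1-o(1)}$. Finally, all our lower bounds concern symmetric districts, and the optimal distortion for a prescribed list of unequal sizes remains to be found.

\end{document}
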